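\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}

\title{Minimax-Optimal Task-Robust Meta-Learning on Unseen Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task-robust meta-learning seeks an initialization that adapts well to every task. Its existing guarantees either cover only mixtures of the training tasks or need enough data from each task to estimate that task's loss. We determine what can be guaranteed on new tasks when data per task are limited. A learner sees $n$ random tasks, with $m$ few-shot instances each, and chooses among $2^d$ initializations. On all but a $\gamma$ fraction of new tasks, it must come within $\eps$ of the optimal worst-task loss. We prove that $n\gtrsim d/\gamma$ is necessary, and that in this range, for $d\ge\log 2m$, the minimax error is
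\[
\eps\;\asymp\;\min\Big\{1,\ \frac{\log^2(1/\gamma)}{\sqrt m\,\min\{m,\log(n/d)\}^{3/2}}\Big\}
\]
up to universal constants. Additional tasks thus lower the error from order $m^{-1/2}$ to order $m^{-2}$, whereas they can raise the error of empirical min-max training to a constant. The limit as $n\to\infty$ is exactly $\tanh^2(\operatorname{arccosh}(\gamma^{-1/2})/m)$. We also give the sharp rate when the benchmark may ignore its own hardest tasks. For convex meta-losses and polynomially many tasks, one pass of MAML with a signed weight on each task attains the optimal rate with no dependence on the dimension.
\end{abstract}

\section{Introduction}

A meta-learner is trained on some tasks in order to be used on others. In Model-Agnostic Meta-Learning (MAML) \citep{finn}, it learns an initialization whose loss after a gradient step is small on average over tasks. An average can hide failure on rare tasks. For this reason \citet{collins} introduced Task-Robust MAML (TR-MAML). They model a task as a distribution over few-shot problems, called instances, and minimize the largest empirical task loss.

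Their generalization bound leaves the main statistical question open. It applies to mixtures of the $n$ training tasks, and a new alphabet or a new user is not such a mixture. Also, with $m$ instances per task and a class of complexity $d$, its error is of order $\sqrt{(d+\log n)/m}$. This asks each task to supply enough data to learn the whole model, and it does not improve as tasks are added. For the average loss, in contrast, one instance per task suffices when tasks are plentiful. How far can more tasks replace more data per task when the goal is robustness?

We answer this question up to universal constants, simultaneously in all parameters.
\begin{itemize}
\item We find the minimax error of task-robust learning on unseen tasks (Theorem~\ref{thm:main}). To be within $\eps$ of the optimal worst-task loss on a $1-\gamma$ fraction of new tasks, the necessary and sufficient amounts of data are
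\[
n\gtrsim \frac d\gamma
\qquad\text{and}\qquad
m\gtrsim\max\Big\{\frac{\log(1/\gamma)}{\sqrt\eps},\ \frac{\log^4(1/\gamma)}{\eps^2\log^3(n/d)}\Big\}.
\]
Estimating the loss of a single task to accuracy $\eps$ takes order $\eps^{-2}$ instances, so robustness is possible even when no individual task can be evaluated accurately. The upper bound holds for arbitrary bounded losses. The lower bound holds already for MAML with affine losses.
\item We compute exactly the error that remains with infinitely many tasks, for every $m$ and $\gamma$ (Theorem~\ref{thm:floor}).
\item For convex meta-losses we give a one-pass algorithm that uses one MAML gradient per task. Its guarantee is dimension-free, holds for a range of $\gamma$ at once, and covers shifts of the task distribution toward unseen tasks (Theorem~\ref{thm:convex}).
\end{itemize}

\noindent\textbf{Related Work.}
Trade-offs between tasks and data per task for the average loss go back to \citet{baxter}; see also \citet{aliak}. Group distributionally robust optimization treats a fixed set of tasks that can be sampled on demand \citep{haghtalab,soma}. For unseen tasks, the scenario approach \citep{calafiore} gives guarantees with about $d/\gamma$ tasks when task losses are convex and observed exactly. The closest formulations to ours are those of \citet{eastwood}, who minimize a quantile of the risk across domains, and \citet{dwork}, who characterize the number of domains needed to compete with a hypothesis that is good on all domains. Both rely on accurate risk estimates within each domain. \citet{li} also give robust guarantees under two levels of sampling. We know of no earlier sharp rate in $n$ and $m$ jointly.

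For one fixed model, recovering the distribution of task losses is the problem of learning a population of binomial parameters. Its Wasserstein rate is $1/\sqrt{m\min\{m,\log n\}}$ in the ranges studied by \citet{tian} and \citet{vinayak}. For fixed $\gamma$ and $d$, our rate is smaller by a further factor of $\min\{m,\log n\}$, so it cannot be deduced from theirs. Estimating the edge of a support under Gaussian noise is also related \citep{goldenshluger,brunel}; the latter work obtains the rate $\log\log n/\sqrt{\log n}$.

Our proofs follow a known pattern: unbiased estimation of a polynomial for the upper bound, and moment matching for the lower bound \citep{lepski,cai}. \citet{wu} exploit the growth of Chebyshev polynomials outside an interval in this way. Our kernel is a power of the Fourier transform of the Kaiser window \citep{kaiser}. Our convex objective is an optimized certainty equivalent \citep{bental}, used as in convex approximations of chance constraints \citep{nemshap}. The new ingredients are a one-sided polynomial that rises as fast as its variance allows (Lemma~\ref{lem:link}) and an extremal inequality that matches it (Lemma~\ref{lem:growth}).

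\section{Problem Formulation}\label{sec:problem}

We use the task model of \citet{collins}. An instance $z=(D^{\rm train},D^{\rm test})$ is a few-shot problem. An initialization $w\in\W$ incurs a meta-loss $L(w;z)\in[0,1]$ on it. For MAML with inner step size $\alpha$,
\[
L(w;z)=\hat f\big(w-\alpha\nabla\hat f(w,D^{\rm train}),\,D^{\rm test}\big),
\]
where $\hat f(\cdot,D)$ is the average loss on $D$. Our upper bounds do not use this form, so they cover any adaptation rule. A task $\T$ is a distribution over instances, and its loss is $F_\T(w)=\E_{z\sim\T}L(w;z)$.

The learner draws $\T_1,\dots,\T_n$ independently from an unknown distribution $Q$. It observes only $m$ independent instances $z_{i1},\dots,z_{im}$ of each $\T_i$. Write $\hat F_i(w)=\frac1m\sum_jL(w;z_{ij})$. Define
\[
q_\gamma(w)=\min\{\tau\in[0,1]:Q(F_\T(w)>\tau)\le\gamma\},
\qquad
\OPT_\beta=\inf_{w\in\W}q_\beta(w).
\]
Thus $q_\gamma(w)$ is the loss that $w$ guarantees on all but a $\gamma$ fraction of new tasks. The value $\OPT_0$ is the population optimum of the TR-MAML objective. A positive $\beta$ gives a stronger benchmark, which stays meaningful if a few tasks are hopeless for every $w$. The learner needs $\gamma>0$ because it may never see very rare tasks.

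\begin{definition}
The minimax error $\eps^*(n,m,d,\gamma,\beta)$ is the infimum of the $\eps$ with the following property. For every $\W$ with $|\W|\le2^d$ and every $L$, there is a possibly randomized learner whose output $\hat w\in\W$ satisfies, for every $Q$,
\[
\Pr\big[q_\gamma(\hat w)\le\OPT_\beta+\eps\big]\ge 9/10 .
\]
\end{definition}

Throughout, $n,m,d$ are positive integers, logarithms are natural, and $c,C$ are positive universal constants.

Minimizing $\max_i\hat F_i(w)$ does not solve this problem. Let $\W=\{0,1\}$. On every task, let $L(0;z)$ be a fair coin and let $L(1;z)=0.99$. Then $\OPT_0=1/2$. If $n\ge3\cdot2^m$, then with probability at least $1-e^{-3}$ some task has $\hat F_i(0)=1$. Empirical min-max training then selects $w=1$, which is worse by $0.49$ on every task. It has mistaken an unlucky task for a hard one.

\section{Algorithm}\label{sec:algorithm}

We separate bad luck from difficulty by estimating $\E_\T\,\pi(F_\T(w)-\tau)$ without bias. Here $\tau$ is a candidate loss level, and $\pi$ is a polynomial that is small on $[-1,0]$ and rises quickly to the right of $0$.

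Let $e_j$ be the $j$-th elementary symmetric polynomial in $m$ variables, and let $(m)_j=m!/(m-j)!$. For a polynomial $p$ of degree at most $m$, put
\begin{equation}\label{eq:U}
U_p(y_1,\dots,y_m)=\sum_{j=0}^m\frac{p^{(j)}(0)}{(m)_j}\,e_j(y_1,\dots,y_m).
\end{equation}
If $Y_1,\dots,Y_m$ are i.i.d.\ with mean $\mu$, then $\E U_p(Y)=p(\mu)$. Given the coefficients of $p$, evaluating $U_p$ takes $O(m^2)$ arithmetic operations. The difficulty is to make $\pi$ steep while controlling the variance of $U_\pi$. The appendix contains the proofs of the next lemma and of all later statements.

\begin{lemma}\label{lem:link}
Let $80\le\Lambda\le m$ and $2\le h\le\Lambda/40$, and set $\eps_0=48/(h\sqrt{m\Lambda})$. There are an explicit polynomial $\pi$ of degree at most $m$ and a number $H\in[e^h,e^{6h}]$ such that:
\begin{enumerate}
\item[(i)] $\pi$ is nonnegative and nondecreasing on $[-1,1]$, with $\pi(0)\le1$, $\pi(1)\le H+1$ and $\int_{-1}^0\pi\le\eps_0$;
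\item[(ii)] $\pi(\eps_0t^2)\ge\min\{e^t-2,\,H/2\}$ whenever $t\ge0$ and $\eps_0t^2\le1$;
\item[(iii)] $\E\,U_\pi(X_1-\tau,\dots,X_m-\tau)^2\le e^{\Lambda/2}$ for all i.i.d.\ $X_j\in[0,1]$ and all $\tau\in[0,1]$.
\end{enumerate}
\end{lemma}

Informally, $m$ instances let us estimate a function of bandwidth $\Omega$ at a variance cost of $e^{O(\Omega^2/m)}$. A variance budget of $e^{O(\Lambda)}$ therefore allows $\Omega\approx\sqrt{m\Lambda}$, which suggests a resolution of $1/\Omega$. However, the benchmark has almost no tasks above its own loss level, so the function may be as large as $e^{O(h)}$ there. It can then rise like $\exp(c\sqrt{h\Omega x})$, which improves the resolution to $1/(h\Omega)$. Taking $h\asymp\Lambda$ gives the exponent $3/2$.

We write
\[
U_i(w,\tau)=U_\pi\big(L(w;z_{i1})-\tau,\dots,L(w;z_{im})-\tau\big).
\]
Algorithm~\ref{alg:general} handles arbitrary losses by searching over $\W$. Algorithm~\ref{alg:convex} is a stochastic gradient method in which $U_i$ is the weight of task $i$. It uses one extra instance $z_{i0}$ per task. The weight can be negative, although its mean is not.

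\begin{algorithm}[ht]
\caption{Task-robust selection}\label{alg:general}
\begin{algorithmic}
\State Set $g=\log(1/\gamma)$, $\Lambda=\min\{m,\log(n/d)\}$ and $b=\min\{\Lambda,\log(1/\beta)\}$.
\If{$\Lambda<80g$}
\State Output a minimizer of $\hat q(w)=\min\{\tau:\#\{i:\hat F_i(w)>\tau\}\le\gamma n/2\}$.
\Else
\State Take $\pi$ and $H$ from Lemma~\ref{lem:link} with $h=\max\{2g,b/40\}$.
\State Form $48d$ disjoint groups of $\lfloor n/(48d)\rfloor$ tasks.
\For{$w\in\W$ and $\tau\in\{0,m^{-2},2m^{-2},\dots,1\}$}
\State Let $M(w,\tau)$ be the median of the group averages of $U_i(w,\tau)$.
\State Accept $(w,\tau)$ if $M(w,\tau)\le 3/2+\beta H$.
\EndFor
\State Output the $w$ of an accepted pair with least $\tau$ (any $w$ if there is none).
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{MAML with polynomial task weights}\label{alg:convex}
\begin{algorithmic}
\State \textbf{Input:} $\pi$ from Lemma~\ref{lem:link}; step size $\eta$; diameter bound $R$; $(w^1,\tau^1)\in\W\times[0,1]$.
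\For{$i=1$ \textbf{to} $n$}
\State $u\gets U_i(w^i,\tau^i)$
\State $w^{i+1}\gets\mathrm{Proj}_\W\big(w^i-\eta R^2\,u\,\nabla L(w^i;z_{i0})\big)$
\State $\tau^{i+1}\gets\mathrm{Proj}_{[0,1]}\big(\tau^i-\eta(1-u)\big)$
\EndFor
\State \textbf{Output:} $(\bar w,\bar\tau)=\frac1n\sum_{i=1}^n(w^i,\tau^i)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:convergence}

Algorithm~\ref{alg:convex} follows unbiased gradients of the population objective
\[
\Psi(w,\tau)=\tau+\E_\T\,\psi(F_\T(w)-\tau),\qquad \psi(x)=\int_{-1}^x\pi(y)\,dy .
\]
We analyze it in the population version of the convex setting of \citet{collins}. Only Theorems~\ref{thm:sgd} and~\ref{thm:convex} use the following assumption.

\begin{assumption}\label{as:convex}
$\W$ is a closed convex subset of a Euclidean space, with diameter at most $R$. Each $L(\cdot;z)$ is differentiable with $\|\nabla L(w;z)\|_2\le G$ on $\W$. Each $F_\T$ is convex on $\W$. We write $\Gamma=1+RG$.
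\end{assumption}

\begin{theorem}\label{thm:sgd}
Under Assumption~\ref{as:convex}, $\Psi$ is convex on $\W\times[0,1]$. With $\eta=(\Gamma e^{\Lambda/4}\sqrt{2n})^{-1}$, Algorithm~\ref{alg:convex} satisfies
\[
\E\,\Psi(\bar w,\bar\tau)-\min\Psi\le 3\Gamma e^{\Lambda/4}/\sqrt n .
\]
\end{theorem}

A small value of $\Psi$ certifies robustness, whether or not the losses are convex.

\begin{lemma}\label{lem:tail}
For every $(w,\tau)\in\W\times[0,1]$ and $2\le t\le h$,
\[
Q\big(F_\T(w)>\Psi(w,\tau)+\eps_0t^2\big)\le2e^{-t}.
\]
\end{lemma}

\section{Generalization Bounds}\label{sec:generalization}

\noindent\textbf{General Setting.} The following theorem is our main result. We use the convention $\log(1/0)=\infty$.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1/20$ and $0\le\beta\le\gamma/4$. For $n\ge d/\gamma$, define
\[
\Lambda=\min\{m,\log(n/d)\},\qquad
r=\min\Big\{1,\ \frac{\log^2(1/\gamma)}{\sqrt{m\Lambda}\,\min\{\Lambda,\log(1/\beta)\}}\Big\}.
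\]
\begin{enumerate}
\item[(a)] If $n\ge Cd/\gamma$ and $d\ge\log 2m$, then $\eps^*\le Cr$, and Algorithm~\ref{alg:general} attains this bound.
\item[(b)] If $n\ge d/\gamma$, then $\eps^*\ge cr$. If $n\le d/(72\gamma)$, then $\eps^*\ge1/4$. Both bounds hold for MAML with affine losses and $\W=\{0,1\}^d$, even if the learner may output any point of $[0,1]^d$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:rates} lists the regimes. The complexity $d$ enters only through $n/d$, so the number of instances per task need not grow with the model. The two benchmarks have different limits: order $m^{-2}$ for the worst task, and order $m^{-1}$ for a quantile comparable to the learner's.

\begin{table}[ht]
\centering
\caption{Order of the minimax error, for $g=\log(1/\gamma)\le m$ and $n\ge Cd/\gamma$.}\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
Number of tasks & Worst task ($\beta\le d/n$) & Quantile ($\beta=\gamma/4$)\\
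\midrule
$\log(n/d)\asymp g$ & $\sqrt{g/m}$ & $\sqrt{g/m}$\\[2pt]
$g\le\log(n/d)\le m$ & $g^2\big/\sqrt{m\log^3(n/d)}$ & $g\big/\sqrt{m\log(n/d)}$\\[2pt]
$\log(n/d)\ge m$ & $g^2/m^2$ & $g/m$\\
\bottomrule
\end{tabular}
\end{table}

Part (a) extends to continuous, nonconvex models. Suppose $\W\subset\R^k$ has diameter $R$ and every $F_\T$ is $G$-Lipschitz. Replacing $\W$ by a $1/(Gm^2)$-net changes $\OPT_\beta$ by at most $m^{-2}\le r$. The bound therefore holds with $d=O(k\log(2m(1+RG)))$.

\medskip
\noindent\textbf{Infinitely Many Tasks.} In this limit the error has a closed form.

\begin{theorem}\label{thm:floor}
For all $m,d\ge1$ and $0<\gamma<1$,
\[
\lim_{n\to\infty}\eps^*(n,m,d,\gamma,0)=\tanh^2\!\Big(\frac{\operatorname{arccosh}(\gamma^{-1/2})}{m}\Big).
\]
\end{theorem}

For $m=1$ the limit is $1-\gamma$. One instance per task, which is enough for the average loss, thus gives almost no robustness. For $m=20$ and $\gamma=0.05$ the limit is about $0.012$.

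\medskip
\noindent\textbf{Convex Setting.} Here the same rate is attained efficiently, in any dimension, by an algorithm that does not know $\gamma$.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{as:convex} hold and let $0<\delta<1$. Suppose that
\[
\Lambda:=\min\big\{m,\ \log\big(n\delta^2/(\Gamma^2m^4)\big)\big\}\ge80 .
\]
Run Algorithm~\ref{alg:convex} with $h=\Lambda/40$ and the step size of Theorem~\ref{thm:sgd}. With probability at least $1-\delta$, both of the following hold. For all $\gamma$ with $2e^{-\Lambda/40}\le\gamma\le1/20$,
\[
q_\gamma(\bar w)\le\OPT_{1/n}+C\,\frac{\log^2(1/\gamma)}{\sqrt m\,\Lambda^{3/2}} .
\]
For all $\kappa\ge1$ and all task distributions $Q'$ with $dQ'/dQ\le\kappa$,
\[
\E_{\T\sim Q'}F_\T(\bar w)\le\OPT_{1/n}+C\,\frac{(1+\log\kappa)^2}{\sqrt m\,\Lambda^{3/2}}+2\kappa e^{-\Lambda/40}.
\]
\end{theorem}

Once $n\ge(\Gamma m^2/\delta)^4$, we have $\Lambda\ge\frac12\min\{m,\log n\}$. The first bound then matches Theorem~\ref{thm:main}(b) with $d=1$, whose hard instance satisfies Assumption~\ref{as:convex} on $[0,1]$. In the second bound, $Q'$ may put all of its mass on tasks that never appeared in training.

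\section{Conclusion}

We determined how many tasks, and how many instances of each, are needed for task-robustness on unseen tasks. About $d/\gamma$ tasks already remove the model's complexity from the data required per task. Beyond that point the error falls as $\log^{-3/2}(n/d)$, until it reaches an explicit limit of order $m^{-2}$. No learner can make this exchange cheaper.

Our constants are large and have not been optimized, and for nonconvex losses the upper bound is statistical only. The sharp dependence on the value of $\OPT_\beta$, when that value is small, remains open.

\appendix
\bigskip
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Classical Inequalities}

Besides standard concentration bounds, we use the following two facts. We write $T_k$ for the Chebyshev polynomial, so that $T_k(\cosh y)=\cosh ky$.

\begin{fact}[Bernstein; see \citealp{boas}, Chapter 11]\label{f:bern}
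If $f$ is entire of exponential type at most $\Omega$ and $|f|\le H$ on $\R$, then $|f^{(j)}|\le H\Omega^j$ on $\R$ for all $j$.
\end{fact}

\begin{fact}[Chebyshev and Bernstein; see \citealp{borwein}, Chapter 5]\label{f:cheb}
Let $p$ be a real polynomial of degree at most $k$ with $|p|\le1$ on $[-1,1]$. Then $|p(x)|\le T_k(x)$ for $x\ge1$. For complex $z$, $|p(z)|\le(|z|+\sqrt{1+|z|^2})^k\le e^{k|z|}$.
\end{fact}

Since $1+2y^2\le\cosh2y$, rescaling Fact~\ref{f:cheb} gives, for $\deg p\le k$, $a>0$ and $x\ge0$,
\begin{equation}\label{eq:cheb}
|p(x)|\le e^{2k\sqrt{x/a}}\max_{[-a,0]}|p| .
\end{equation}

\section{Proof of Lemma~\ref{lem:link}}

Put $\Omega=\sqrt{m\Lambda}/8$. Then
\begin{equation}\label{eq:params}
\Omega\le m/8,\qquad \eps_0=6/(h\Omega),\qquad \eps_0\ge1920/m^2 .
\end{equation}

\subsection{A Band-Limited Step}

Let $S(y)=\sum_{k\ge0}(-y)^k/(2k+1)!$. This function is entire, with $S(y^2)=\sin(y)/y$ and $S(-y^2)=\sinh(y)/y$. Define
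\[
K(u)=S\Big(\frac{u^2}{h^2}-2u\Big)^6,\qquad
\varphi(x)=\int_{-\infty}^{x/\eps_0}K(u)\,du,\qquad
H=\int_\R K(u)\,du .
\]
The kernel $K$ is nonnegative on $\R$ and symmetric about $u=h^2$.

For $u<0$ the argument of $S$ is at least $2|u|$, so $K(u)\le\min\{1,(2|u|)^{-3}\}$. Hence the integrals converge, and
\begin{equation}\label{eq:left}
\varphi(0)\le\frac34,\qquad
\int_{-\infty}^0\varphi=\eps_0\int_{-\infty}^0|u|K(u)\,du\le\frac38\eps_0 .
\end{equation}
For $0\le u\le h^2$ the argument of $S$ lies in $[-h^2,-u]$. Since $\sinh(y)/y$ is increasing and at least $1$ for $y\ge0$,
\[
\frac{\sinh\sqrt u}{\sqrt u}\le K(u)\le\Big(\frac{\sinh h}{h}\Big)^6 .
\]
So for $0\le t\le h$ we have $\varphi(\eps_0t^2)\ge2(\cosh t-1)\ge e^t-2$. By symmetry, $\varphi(\eps_0h^2)=H/2$. As $\varphi$ is nondecreasing,
\begin{equation}\label{eq:right}
\varphi(\eps_0t^2)\ge\min\{e^t-2,H/2\}\qquad\text{for all }t\ge0 .
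\end{equation}
The same estimates and $h\ge2$ give
\[
e^h\le2(e^h-2)\le H\le\tfrac32+2h^2(\sinh(h)/h)^6\le e^{6h}\le e^{0.15\Lambda}.
\]

For complex arguments, $|S(y)|\le e^{\sqrt{|y|}}$ and $|u^2/h^2-2u|\le(|u|/h+h)^2$. Thus $|K(u)|\le e^{6h}e^{6|u|/h}$. It follows that $\varphi$ extends to an entire function of exponential type at most $6/(h\eps_0)=\Omega$. Since $0\le\varphi\le H$ on $\R$, Fact~\ref{f:bern} gives $|\varphi^{(j)}|\le H\Omega^j$ on $\R$.

\subsection{The Polynomial}

Let $P$ be the Taylor polynomial of $\varphi$ at $0$ of degree $m$. For $|x|\le1$ and $0\le j\le m$, Taylor's theorem applied to $\varphi^{(j)}$ gives
\begin{equation}\label{eq:taylor}
|P^{(j)}(x)-\varphi^{(j)}(x)|\le\frac{H\Omega^{m+1}}{(m+1-j)!}.
\end{equation}
For $j\in\{0,1\}$ the right side is at most
\[
H\Omega\,(e\Omega/m)^m\le e^{0.15m}\,(m/8)\,e^{-m}\le\zeta:=e^{-m/2}.
\]
Define
\[
\pi(x)=P(x)+\zeta\,(x+2).
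\]
On $[-1,1]$ we have $\varphi\le\pi\le\varphi+4\zeta$ and $\pi'\ge\varphi'\ge0$. Also $4\zeta\le m^{-2}$, because $m\ge80$. Parts (i) and (ii) now follow from \eqref{eq:params}, \eqref{eq:left} and \eqref{eq:right}.

\subsection{Bounded Second Moment}

Let $Y_j=X_j-\tau$, with mean $\mu\in[-1,1]$ and variance $\sigma^2\le1/4$. A symmetric function that is affine in each variable is a linear combination of $e_0,\dots,e_m$, so its values on the diagonal determine it. Therefore
\[
U_P(y)=\sum_{j=0}^m\frac{P^{(j)}(\mu)}{(m)_j}\,e_j(y_1-\mu,\dots,y_m-\mu),
\]
since both sides equal $P(x)$ at $y=(x,\dots,x)$. Products of the $Y_i-\mu$ over distinct index sets are orthogonal. Hence
\begin{equation}\label{eq:second}
\E U_P(Y)^2=\sum_{j=0}^m\frac{P^{(j)}(\mu)^2\,\sigma^{2j}}{j!\,(m)_j}.
\end{equation}

Put $k=m+1-j$. By \eqref{eq:taylor}, $|P^{(j)}(\mu)|\le H\Omega^j(1+\Omega^k/k!)$. If $k\ge e\Omega$, then $\Omega^k/k!\le1$. Otherwise $j>m-e\Omega\ge\Omega$, and $\Omega^k/k!\le e^\Omega\le e^j$. In both cases $|P^{(j)}(\mu)|\le2H(e\Omega)^j$. Moreover $(m)_j\ge(m!)^{j/m}\ge(m/e)^j$. Substituting in \eqref{eq:second},
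\[
\E U_P(Y)^2\le4H^2\exp\Big(\frac{e^3\Omega^2}{4m}\Big)\le4e^{0.3\Lambda}e^{0.1\Lambda}.
\]
Finally, $|U_\pi-U_P|\le3\zeta\le1$. So $(\E U_\pi^2)^{1/2}\le2e^{\Lambda/5}+1\le e^{\Lambda/4}$, as $\Lambda\ge80$. This proves (iii).\qed

\section{Proof of Theorem~\ref{thm:sgd}}

By Lemma~\ref{lem:link}(i), $\psi$ is convex and nondecreasing on $[-1,1]$. Hence $\Psi$ is convex. Use the variable $v=(w/R,\tau)$, whose domain has diameter at most $\sqrt2$. In this variable, Algorithm~\ref{alg:convex} is projected descent with step $\eta$ along
\[
\xi^i=\big(R\,u\,\nabla L(w^i;z_{i0}),\ 1-u\big),\qquad u=U_i(w^i,\tau^i).
\]
Given the past and $\T_i$, the quantities $u$ and $\nabla L(w^i;z_{i0})$ are independent. Their means are $\pi(F_{\T_i}(w^i)-\tau^i)$ and $\nabla F_{\T_i}(w^i)$. So, given the past, $\xi^i$ has mean $\nabla_v\Psi(v^i)$. By Lemma~\ref{lem:link}(iii),
\[
\E\|\xi^i\|^2\le R^2G^2e^{\Lambda/2}+(1+e^{\Lambda/4})^2\le4\Gamma^2e^{\Lambda/2}.
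\]
Let $v^*$ minimize $\Psi$. Projection is nonexpansive, so
\[
\|v^{i+1}-v^*\|^2\le\|v^i-v^*\|^2-2\eta\langle\xi^i,v^i-v^*\rangle+\eta^2\|\xi^i\|^2 .
\]
Summing over $i$, taking expectations and using convexity gives
\[
\E\Psi(\bar w,\bar\tau)-\min\Psi\le\frac1{\eta n}+2\eta\Gamma^2e^{\Lambda/2}=\frac{2\sqrt2\,\Gamma e^{\Lambda/4}}{\sqrt n},
\]
as required.\qed

\section{Proof of Lemma~\ref{lem:tail}}

Put $x=\eps_0t^2$, $Y=F_\T(w)-\tau$ and $s=\Psi(w,\tau)-\tau=\E\psi(Y)\ge0$. The event in question is $\{Y>s+x\}$, which is empty if $x>1$. Suppose $x\le1$. Since $2\le t\le h$ and $H\ge e^h$, Lemma~\ref{lem:link}(ii) gives $\pi(x)\ge e^t/2$. On the event,
\[
\psi(Y)\ge(Y-x)\pi(x)>se^t/2 .
\]
If $s>0$, Markov's inequality finishes the proof. If $s=0$, then $\psi(Y)=0$ almost surely, so the event is null.\qed

\section{Proof of Theorem~\ref{thm:main}(a)}

Let $g,\Lambda,b$ be as in Algorithm~\ref{alg:general}, and let $w^*$ attain $\OPT_\beta$. The error never exceeds $1$, so it suffices to bound it by $Cg^2/(b\sqrt{m\Lambda})$.

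\medskip
\noindent\textbf{Case 1: $\Lambda<80g$.}
Let $s=\sqrt{g/m}$ and $\tau_1=\OPT_\beta+s$. By Hoeffding's inequality, given $\T_i$, the estimate $\hat F_i(w)$ exceeds $F_{\T_i}(w)+s$ with probability at most $\gamma^2$. The same bound holds for falling below $F_{\T_i}(w)-s$. Hence
\[
\Pr[\hat F_i(w^*)>\tau_1]\le\beta+\gamma^2\le0.3\gamma .
\]
Call $w$ bad if $q_\gamma(w)>\tau_1+s$. For such $w$ we have $Q(F_\T(w)>\tau_1+s)>\gamma$, and so
\[
\Pr[\hat F_i(w)>\tau_1]\ge\gamma(1-\gamma^2)\ge0.9\gamma .
\]
Apply multiplicative Chernoff bounds and a union bound. With probability at least $1-2^de^{-c\gamma n}\ge9/10$, we have $\hat q(w^*)\le\tau_1<\hat q(w)$ for every bad $w$. The output is then not bad, and its error is at most $2s$. Since $b\le\Lambda<80g$, we have $s\le80^{3/2}g^2/(b\sqrt{m\Lambda})$.

\medskip
\noindent\textbf{Case 2: $\Lambda\ge80g$.}
Here $h=\max\{2g,b/40\}$ lies in $[2,\Lambda/40]$, so Lemma~\ref{lem:link} applies. For fixed $(w,\tau)$, the variables $U_i(w,\tau)$ are i.i.d., with mean
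\[
J(w,\tau)=\E_\T\,\pi(F_\T(w)-\tau)
\]
and variance at most $e^{\Lambda/2}$. Each group has at least $e^\Lambda/96$ tasks. By Chebyshev's inequality, a group average misses $J$ by more than $1/2$ with probability at most $384e^{-\Lambda/2}\le1/4$. By Hoeffding's inequality, the median of the $48d$ averages does so with probability at most $e^{-6d}$. There are at most $2^d(m^2+1)\le e^{3d}$ pairs $(w,\tau)$. So with probability at least $1-e^{-3d}\ge9/10$, we have $|M-J|\le1/2$ at all of them. Assume this event.

Let $\tau^*$ be the least grid point that is at least $\OPT_\beta$. Lemma~\ref{lem:link}(i) gives $J(w^*,\tau^*)\le1+\beta H$, so this pair is accepted. The selected pair $(\hat w,\hat\tau)$ therefore satisfies
\[
\hat\tau\le\OPT_\beta+m^{-2},\qquad J(\hat w,\hat\tau)\le2+\beta H .
\]
Take $t=14g$. Markov's inequality and Lemma~\ref{lem:link}(ii) give
\begin{equation}\label{eq:markov}
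Q\big(F_\T(\hat w)>\hat\tau+\eps_0t^2\big)\le\max\Big\{\frac{2+\beta H}{e^{14g}-2},\ \frac4H+2\beta\Big\}.
\end{equation}
(If $\eps_0t^2>1$, the event is empty.)

Both terms on the right are at most $\gamma$. For the second, $H\ge e^{2g}$ gives $4/H+2\beta\le4\gamma^2+\gamma/2\le\gamma$. For the first, note that $\beta H\le\beta e^{b}\le1$ if $h=b/40$, and $\beta H\le e^{12g}$ if $h=2g$. The first term is thus at most $(2+e^{12g})/(e^{14g}-2)\le4\gamma^2\le\gamma$.

By \eqref{eq:markov}, $q_\gamma(\hat w)\le\OPT_\beta+m^{-2}+196\,\eps_0g^2$. The claim follows from $m^{-2}\le\eps_0\le1920/(b\sqrt{m\Lambda})$.\qed

\section{Proof of Theorem~\ref{thm:main}(b)}

For a probability measure $\mu$ on $[0,1]$, let $B_\mu$ be the law of $m$ bits obtained by drawing $\theta\sim\mu$ and then $m$ independent Bernoulli$(\theta)$ variables. Write $g=\log(1/\gamma)$ and $b=\min\{\Lambda,\log(1/\beta)\}$.

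\subsection{Reduction to Two Distributions of Task Losses}

\begin{lemma}\label{lem:assouad}
Let $\Delta>0$. Suppose that probability measures $\mu_0,\mu_1$ on $[0,1]$ satisfy
\[
\mu_0\big((\tfrac12,1]\big)\le\beta,\qquad
\mu_1\big([\tfrac12+\Delta,1]\big)\ge9\gamma,\qquad
\TV(B_{\mu_0},B_{\mu_1})\le\frac d{8n}.
\]
Then there is a MAML problem with affine losses and $\W=\{0,1\}^d$ with the following property. For every learner with output in $[0,1]^d$, there is a $Q$ under which $q_\gamma(\hat w)\ge\OPT_\beta+\Delta/2$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
We use Assouad's method. Instances are indexed by $z=(j,s,x)\in[d]\times\{0,1\}^2$, and
\[
L(w;z)=\tfrac12+(x-\tfrac12)\big(sw_j+(1-s)(1-w_j)\big).
\]
This is a MAML loss. Indeed, let every example in instance $z$ have the affine loss $L(\cdot;z)+\alpha/4$. Its gradient has norm $1/2$, so one step lowers it by exactly $\alpha/4$.

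For $v\in\{0,1\}^d$, the distribution $Q_v$ draws a task as follows. Choose $(j,s)$ uniformly. Draw $\theta\sim\mu_0$ if $s=v_j$, and $\theta\sim\mu_1$ otherwise. The task's instances are $(j,s,x)$ with $x\sim\mathrm{Bernoulli}(\theta)$. At $w=v$ the task loss is $\theta$ if $s=v_j$, and $1/2$ otherwise. Hence $\OPT_\beta\le1/2$.

Call coordinate $j$ of $w$ wrong if $|w_j-v_j|\ge1/2$. A task with $s\ne v_j$ has loss $\frac12+(\theta-\frac12)|w_j-v_j|$. Suppose at least $d/4$ coordinates are wrong. Then the tasks with loss at least $\frac12+\frac\Delta2$ have probability at least $\frac14\cdot\frac12\cdot9\gamma>\gamma$, so $q_\gamma(w)\ge\frac12+\frac\Delta2$.

Flipping $v_j$ changes the law of one task's data by at most $\TV(B_{\mu_0},B_{\mu_1})/d$ in total variation. It therefore changes the law of the whole sample by at most $1/8$. For uniformly random $v$, each coordinate of $\hat w$ is then wrong with probability at least $7/16$. So at least $d/4$ coordinates are wrong with probability at least $(\frac7{16}-\frac14)/\frac34=\frac14$. This probability is attained by some fixed $v$.
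\end{proof}

If $n\le d/(72\gamma)$, apply the lemma with $\mu_0=\delta_{1/2}$, $\mu_1=(1-9\gamma)\delta_{1/2}+9\gamma\delta_1$ and $\Delta=1/2$. This gives $\eps^*\ge1/4$. From now on assume $n\ge d/\gamma$.

\subsection{An Extremal Inequality}

\begin{lemma}\label{lem:growth}
Let $D\ge1$ be an integer, $0\le\beta\le1/e$, and $a=\min\{D,\log(1/\beta)\}$. Let $p$ be a real polynomial of degree at most $D$ with $|p|\le1$ on $[-1,0]$ and $\beta|p|\le1$ on $[0,1]$. Then
\[
|p(x)|\le2\exp\big(12\sqrt{aDx}\big)\qquad\text{for }0\le x\le a/(4D).
\]
\end{lemma}

\begin{proof}
If $a=D$, this follows from \eqref{eq:cheb}. Otherwise $|p|\le e^a$ on $[-1,1]$. By Fact~\ref{f:cheb}, $|p|\le e^{2a}$ on the complex disc $|z|\le a/D$.

Let $p_k$ be the Taylor polynomial of $p$ at $0$ of degree $k=\lceil2a\rceil\le3a$. Cauchy's estimates give $|p-p_k|\le e^{2a}4^{-k}/3\le1/3$ on $|z|\le a/(4D)$. So $|p_k|\le4/3$ on $[-a/(4D),0]$. Applying \eqref{eq:cheb} to $p_k$ on this interval gives
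\[
|p(x)|\le\tfrac13+\tfrac43\exp\big(2k\sqrt{4Dx/a}\big)\le2\exp\big(12\sqrt{aDx}\big).\qedhere
\]
\end{proof}

\subsection{Moment Matching}

Set
\[
D=\min\{m,\lceil\log(8n/d)\rceil\},\qquad a=\min\{D,\log(1/\beta)\},\qquad
x_0=\min\Big\{\frac a{4D},\frac{g^2}{360^2aD}\Big\}.
\]
Since $n/d\ge20$, we have $\Lambda\le D\le3\Lambda$ and $b\le a\le3b$. Let $A=1/(9\gamma)$. For $\gamma\le1/20$ we have $2e^{g/30}\le A$. Lemma~\ref{lem:growth} therefore shows that every real $p$ of degree at most $D$ satisfies
\[
|p(x_0)|\le A\max\Big\{\max_{[-1,0]}|p|,\ \beta\max_{[0,1]}|p|\Big\}.
\]

Embed these polynomials in $C[-1,0]\oplus C[0,1]$, with the maximum norm, by $p\mapsto(p,\beta p)$. By the Hahn--Banach and Riesz theorems, there are signed measures $\nu_1$ on $[-1,0]$ and $\nu_2$ on $[0,1]$, with $\|\nu_1\|+\|\nu_2\|\le A$, such that $\nu=\nu_1+\beta\nu_2$ satisfies
\[
\int p\,d\nu=p(x_0)\qquad\text{whenever }\deg p\le D .
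\]
In particular $\|\nu\|\le A$ and $|\nu|((0,1])\le\beta A$. Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition. Taking $p=1$ gives $Z:=\|\nu^+\|=1+\|\nu^-\|$, and $Z\le A$. Hence
\[
\tilde\mu_0=\frac{\nu^+}A+\Big(1-\frac ZA\Big)\delta_0,\qquad
\tilde\mu_1=\frac{\delta_{x_0}+\nu^-}A+\Big(1-\frac ZA\Big)\delta_0
\]
are probability measures on $[-1,1]$ with the same first $D$ moments. They satisfy $\tilde\mu_0((0,1])\le\beta$ and $\tilde\mu_1(\{x_0\})\ge9\gamma$.

Let $\rho=\frac1{16}\sqrt{D/m}$, and let $\mu_i$ be the image of $\tilde\mu_i$ under $y\mapsto\frac12+\rho y$. Encode the $m$ bits as signs $\omega\in\{\pm1\}^m$. The density of $B_{\mu_i}$ with respect to the uniform law is
\[
\int\prod_{l=1}^m(1+2\rho y\,\omega_l)\,d\tilde\mu_i(y).
\]
The Fourier coefficients of the two densities agree on sets of size at most $D$. On sets of size $j>D$ they differ by at most $2(2\rho)^j$. By Cauchy--Schwarz and Parseval,
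\[
\TV(B_{\mu_0},B_{\mu_1})^2\le\sum_{j=D+1}^m\binom mj(2\rho)^{2j}\le\sum_{j=D+1}^m\Big(\frac e{64}\Big)^j .
\]
The sum is zero if $D=m$. Otherwise it is at most $e^{-2D}\le(d/(8n))^2$. Lemma~\ref{lem:assouad} now applies with $\Delta=\rho x_0$, and gives $\eps^*\ge\rho x_0/2$.

It remains to compare $\rho x_0$ with $r$. If $m<g$, then $D=a=m$, so $\rho=1/16$ and $x_0\ge360^{-2}$. The lower bound is then a positive constant. If $m\ge g$, then $\Lambda\ge g$ and hence $a\ge g$. So $x_0=g^2/(360^2aD)$, and
\[
\rho x_0=\frac{g^2}{16\cdot360^2\,a\sqrt{mD}}\ge c\,\frac{g^2}{b\sqrt{m\Lambda}} .
\]
In both cases $\eps^*\ge cr$.\qed

\section{Proof of Theorem~\ref{thm:floor}}

Let $\chi(\gamma)=\cosh^2(\operatorname{arccosh}(\gamma^{-1/2})/m)$. The claimed limit is $1-1/\chi(\gamma)$. For $0<\tau\le1$, define
\[
p_\tau(x)=\tfrac12\big(1+T_m(2x/\tau-1)\big).
\]
This polynomial takes values in $[0,1]$ on $[0,\tau]$ and is strictly increasing on $[\tau,\infty)$. It satisfies $p_\tau(\tau\cosh^2y)=\cosh^2(my)$, so $p_\tau(\tau\chi(\gamma))=1/\gamma$.

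\medskip
\noindent\textbf{Upper bound.}
Fix an integer $k\ge1$. For $w\in\W$ and $\tau\in\{1/k,2/k,\dots,1\}$, formula \eqref{eq:U} gives an unbiased estimate of $\E_\T\,p_\tau(F_\T(w))$ from each task. These estimates are bounded in terms of $m$ and $k$ alone. So for $n\ge n_0(m,k,d)$, with probability at least $9/10$, all of their averages over tasks are accurate to $1/k$.

Among the pairs whose average is at most $1+1/k$, select $(\hat w,\hat\tau)$ with least $\hat\tau$. Then $\hat\tau\le\OPT_0+1/k$ and $\E_\T\,p_{\hat\tau}(F_\T(\hat w))\le1+2/k$. Put $\chi_k=\chi(\gamma/(1+2/k))$. Markov's inequality gives
\[
q_\gamma(\hat w)\le\min\{1,\chi_k\hat\tau\}\le\hat\tau+1-1/\chi_k .
\]
Hence $\limsup_n\eps^*\le1-1/\chi_k+1/k$. Now let $k\to\infty$.

\medskip
\noindent\textbf{Lower bound.}
Fix $\tau\in(1/\chi(\gamma),1)$, so that $Z:=p_\tau(1)<1/\gamma$. Let $\tau=y_0>y_1>\dots>y_m=0$ be the points where $T_m(2y_j/\tau-1)=(-1)^j$. Lagrange interpolation gives, for $\deg p\le m$,
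\[
p(1)=\sum_{j=0}^m\lambda_jp(y_j),\qquad\lambda_j=\prod_{i\ne j}\frac{1-y_i}{y_j-y_i}.
\]
The sign of $\lambda_j$ is $(-1)^j$. Taking $p=p_\tau$ and then $p=1$ shows that
\[
\mu_0=\frac1Z\sum_{j\text{ even}}\lambda_j\delta_{y_j},\qquad
\mu_1=\frac1Z\Big(\delta_1+\sum_{j\text{ odd}}|\lambda_j|\delta_{y_j}\Big)
\]
are probability measures. Their first $m$ moments agree, so $B_{\mu_0}=B_{\mu_1}$.

Let $\W=\{0,1\}$. A task is a pair $(\theta_0,\theta_1)$. An instance is a pair $z=(z_0,z_1)$ of independent bits with these means, and $L(w;z)=z_w$. The task distributions $\mu_0\otimes\mu_1$ and $\mu_1\otimes\mu_0$ generate identically distributed data. Under each of them $\OPT_0\le\tau$, while the $w$ governed by $\mu_1$ has $q_\gamma(w)=1$, because $1/Z>\gamma$. Under one of them the learner outputs that $w$ with probability at least $1/2$. Thus $\eps^*\ge1-\tau$ for every $n$. Letting $\tau\downarrow1/\chi(\gamma)$ completes the proof.\qed

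\section{Proof of Theorem~\ref{thm:convex}}

Here $\eps_0=1920/(\sqrt m\,\Lambda^{3/2})$ and $n\ge\Gamma^2m^4e^\Lambda/\delta^2$. For any $w$, Lemma~\ref{lem:link}(i) gives
\[
\Psi\big(w,q_{1/n}(w)\big)\le q_{1/n}(w)+\eps_0+\frac{H+1}n\le q_{1/n}(w)+2\eps_0 .
\]
So $\min\Psi\le\OPT_{1/n}+2\eps_0$. By Theorem~\ref{thm:sgd}, the nonnegative variable $\Psi(\bar w,\bar\tau)-\min\Psi$ has mean at most $3\delta/m^2\le\delta\eps_0$. With probability at least $1-\delta$, it is therefore at most $\eps_0$. Assume this event, and put
\[
X=\big(F_\T(\bar w)-\OPT_{1/n}-3\eps_0\big)_+\in[0,1].
\]
Lemma~\ref{lem:tail} gives $Q(X>\eps_0t^2)\le2e^{-t}$ for all $t\in[2,h]$. Taking $t=\log(2/\gamma)$ proves the first claim.

For the second claim, $Q'(X>\eps_0t^2)\le\min\{1,2\kappa e^{-t}\}$ on the same range. Hence
\[
\E_{Q'}X\le4\eps_0+2\eps_0\int_2^\infty t\min\{1,2\kappa e^{-t}\}\,dt+2\kappa e^{-h}
\le C\eps_0(1+\log\kappa)^2+2\kappa e^{-h}.
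\]
Since $h=\Lambda/40$, the claim follows.\qed

\end{document}
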